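\documentclass[12pt]{amsart}
\usepackage{a4wide,amssymb,amsmath,mathtools,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{proposition}[subsection]{Proposition}
\newtheorem{corollary}[subsection]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[subsection]{Definition}
\theoremstyle{remark}
\newtheorem{Problem}[subsection]{Problem}
\newtheorem{example}[subsection]{Example}

\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\Jac}{Jac}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\an}{\mathrm{an}}
\newcommand{\dd}{\mathrm{d}}

\title[Gaussian measures and entropy beyond local fields]{Gaussian measures, entropy and large deviations beyond local fields}
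\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Non-degenerate Gaussian measures over a local field are uniform measures on lattices, and their entropy is a logarithmic volume. We recover both notions over non-archimedean fields that carry no Haar measure, by working on Berkovich space over the completed algebraic closure. If the residue field is infinite or the value group is dense, Evans' definition singles out exactly one measure for each seminorm. The entropy of lattices extends to all points by a Jacobian formula, which expresses Temkin's K\"ahler seminorm. Our main result is that this entropy is a rate function. It governs the large deviations of Haar measure along every increasing sequence of finite extensions of a local field whose union is dense in the completed algebraic closure. The same holds for pluricanonical measures on a smooth proper variety, with no hypothesis on its reduction. We also show that the entropy map is supermodular at all points of finite entropy in residue characteristic zero, and that this fails in every positive residue characteristic.
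\end{abstract}

\maketitle

\section{Introduction and notation}\label{sec:intro}

Evans \cite{Ev} defined Gaussian measures over local fields, and El Maazouz \cite{EM} studied their entropy. The purpose of this text is to give both notions a meaning over fields such as $\R((t))$, the Puiseux series and $\C_p$. We first recall the locally compact case. All valuations are real valued and non-trivial, and $\Ocal_L$ is the valuation ring of a valued field $L$.

\subsection{Entropy of Gaussian measures on local fields}
Let $K$ be a local field with normalized valuation and with $q$ elements in its residue field. A random vector $X$ in $K^d$ is \emph{Gaussian} if the law of a pair $(X,X')$ of independent copies is invariant under $\GL_2(\Ocal_K)$. The non-degenerate Gaussian laws are the uniform measures $\Prob_\Lambda$ on lattices $\Lambda=A\Ocal_K^d$, where $A\in\GL_d(K)$. The \emph{entropy} of $\Lambda$ is $h(\Lambda)=\val\det A$, so that $\Lambda$ has volume $q^{-h(\Lambda)}$. We keep this sign convention from \cite{EM}: small sets have large $h$.

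The entropies $h_I(\Lambda)$ of the coordinate projections $\Lambda_I$, for $I\subset[d]=\{1,\dots,d\}$, form the vector $H(\Lambda)$. By \cite[Theorems 3.5 and 4.2]{EM} this vector is supermodular, and
\begin{equation}\label{eq:tail}
-\log_q\Prob_\Lambda(\val X_i\ge v_i\text{ for all }i)=\max_{I\subset[d]}\Big(\sum_{i\in I}v_i-h_I(\Lambda)\Big),\qquad v\in\Z^d.
\end{equation}
The map $H$ is defined and supermodular over any valued field. Without local compactness, however, it is no longer the entropy of an obvious measure. For instance, the only Gaussian measure on $\R((t))$ is the point mass at $0$ \cite[Proposition 5.2]{EM}. El Maazouz therefore asks for a suitable definition of Gaussian measures on such fields \cite[Problem 5.3]{EM}, and points out that the probabilistic meaning of entropy disappears there.

\subsection{Main results}
Let $K$ be any valued field and let $C$ be the completion of an algebraic closure of $K$, for a chosen extension of the valuation. We allow measures to live on the Berkovich affine space $\A^d$ over $C$, which contains $K^d$. A point $x\in\A^d$ is a consistent assignment of a number $\val f(x)$ to each polynomial $f\in C[T]=C[T_1,\dots,T_d]$. We define its \emph{entropy} by
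\begin{equation}\label{eq:h}
h(x)\coloneqq\sup_{f}\ \big(\val(f_1\cdots f_d)(x)-\val\Jac f(x)\big)\ \in\ (-\infty,+\infty].
\end{equation}
The supremum is over all $f\in C[T]^d$ whose Jacobian determinant $\Jac f$ does not vanish at $x$.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}[label=\textup{(\arabic*)}]
\item Suppose that $K$ has an infinite residue field or a dense value group. Then the Radon probability measures on $\A^d$ that satisfy Evans' definition are point masses, and they correspond bijectively to the seminorms on the dual of $C^d$. Each lattice $\Lambda\subset K^d$ gives such a point $\gamma_\Lambda$, and $h(\gamma_\Lambda)=h(\Lambda)$.
\item Suppose that $K$ is a local field. Let $K_1\subset K_2\subset\cdots$ be finite extensions of $K$ whose union is dense in $C$, and let $\mu_n$ be the normalized Haar measure on $K_n^d$. Then
\[
\ell_n(S)\coloneqq-\frac{\log_q\mu_n(S\cap K_n^d)}{[K_n:K]}
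\]
satisfies $\liminf\ell_n(S)\ge\inf_Sh$ for compact $S\subset\A^d$, and $\limsup\ell_n(S)\le\inf_Sh$ for open $S$. If $S$ is compact and semialgebraic, then $\ell_n(S)\to\inf_Sh$.
\item If the residue characteristic is $0$ and $h(x)<\infty$, then the vector of entropies of the coordinate projections of $x$ is a limit of vectors $H(\Lambda)$ of lattices in $C^d$. In particular it is supermodular. In every positive residue characteristic, supermodularity fails for $d=3$.
\end{enumerate}
\end{theorem}

Part (1) answers \cite[Problem 5.3]{EM}. Part (2) is our main result. It shows that over $\C_p$ the function $h$ is an entropy in Boltzmann's sense, and we deduce that it is also a limit of differential entropies. It implies that Evans' measures converge to $\gamma_\Lambda$, and it extends \eqref{eq:tail} asymptotically from coordinates to arbitrary polynomials. Theorem \ref{thm:variety} gives the corresponding statement for a pluricanonical form on a smooth variety.

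The objects in Theorem \ref{thm:main} are familiar in non-archimedean geometry. Norms on a vector space form the space of Goldman and Iwahori \cite{GI}, and the associated points give the embedding of the Bruhat--Tits building in Berkovich space \cite{Be,RTW}. Related generic types of groups are studied in \cite{HR}. The function \eqref{eq:h} is minus the logarithm of Temkin's K\"ahler seminorm \cite{Te} of $\dd T_1\wedge\dots\wedge\dd T_d$. It is a relative of the log discrepancy \cite{JM} and of the weight function \cite{MN}, and the link between log discrepancies and codimensions in arc spaces is well known \cite{ELM}. For infinite residue fields, the vectors $H(\Lambda)$ are related to the tropical flag variety in \cite{ARVY}.

The work closest to part (2) is that of Jonsson and Nicaise \cite{JN}. They show that $p$-adic pluricanonical measures, suitably normalized, converge to a Lebesgue measure on a skeleton. They do so for tame extensions when there is a strict normal crossings model, and for all finite extensions when there is a log smooth model. In positive residue characteristic such models are not known to exist in general, even after extending the base field. We do not identify a limit measure in their setting. We determine the exponential order of the measures near every point, and hence where they concentrate, without using any model. Resolution of singularities is replaced by a duality theorem (Theorem \ref{thm:duality}): the infimum of $h$ on a semialgebraic set is computed by the largest polydiscs that the set contains.

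Section \ref{sec:background} collects the results that we quote. Gaussian measures are classified in Section \ref{sec:gauss}. Section \ref{sec:entropy} proves the duality theorem, Section \ref{sec:ldp} deduces the large deviation principles, and Section \ref{sec:super} treats supermodularity.

\section{Background on valued fields and Berkovich space}\label{sec:background}

\subsection{Seminorms}\label{ss:seminorms}
We write seminorms additively. A \emph{seminorm} on a vector space is thus a map $\nu$ to $\R\cup\{+\infty\}$ with $\nu(az)=\val a+\nu(z)$ and $\nu(z+z')\ge\min(\nu(z),\nu(z'))$. It is \emph{diagonal} if $\nu(\sum c_ie_i)=\min_i(\val c_i+\nu(e_i))$ in some basis. For each $\varepsilon>0$, a seminorm on a finite dimensional $C$-vector space is within $\varepsilon$ of a diagonal one with the same kernel.

Every valued extension of $C$ embeds in a field that is algebraically closed, spherically complete and has value group $\R$. The letter $M$ always denotes such a field. Over $M$, every seminorm on a finite dimensional space is diagonal. See \cite{BGR,vR}.

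The tensor product of two seminorms is
\begin{equation}\label{eq:tensor}
(\nu\otimes\nu')(z)=\sup\Big\{\min_i\big(\nu(a_i)+\nu'(b_i)\big):\ z=\sum_ia_i\otimes b_i\Big\}.
\end{equation}
This operation commutes with restriction to subspaces and with extension of scalars, and the tensor product of two orthonormal families is orthonormal \cite{vR}. Over a complete algebraically closed field, the tensor product of two multiplicative seminorms is multiplicative \cite[Section 3]{Po}.

\subsection{Berkovich space}
The space $\A^d$ is the set of multiplicative seminorms $f\mapsto\val f(x)$ on $C[T]$ that extend $\val$, with the topology of pointwise convergence \cite{Be}. A vector $X\in L^d$ over a valued extension $L$ of $C$ defines the point $f\mapsto\val f(X)$, which we call the \emph{type} of $X$. Every point is a type. We write $h(X)$ for the entropy of the type of $X$.

A vector $G\in\Ocal_L^d$ is \emph{standard} if the residues of its coordinates are algebraically independent over the residue field of $C$. Equivalently, $\val f(G)$ is the least valuation of a coefficient of $f$, for every $f$. The closed unit polydisc $\B^d=\{\val T_i\ge0\text{ for all }i\}$ is compact. For a lattice $\Lambda=A\Ocal_K^d$ we put $\Lambda^\an=A\B^d$, and we let $\gamma_\Lambda$ be the type of $AG$ with $G$ standard.

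A subset of $\A^d$ is \emph{semialgebraic} if it is a finite Boolean combination of sets $\{\val f\ge\val g\}$ with $f,g\in C[T]$. The value group of $C$ is dense, so every open set is a union of semialgebraic sets. We need two more results.

\begin{theorem}[Model completeness, Robinson \cite{Ro}]\label{thm:robinson}
A non-empty semialgebraic subset of $\A^d$ contains a point of $C^d$.
\end{theorem}

\begin{theorem}[{Gabber and Ramero \cite[Theorem 6.5.20]{GR}}]\label{thm:GR}
If $L$ is a valued extension of the algebraically closed valued field $C$, then the module of K\"ahler differentials $\Omega_{\Ocal_L/\Ocal_C}$ is torsion free. Equivalently, it injects into $\Omega_{L/C}$.
\end{theorem}

\section{Gaussian measures without local compactness}\label{sec:gauss}

In this section $K$ has an infinite residue field or a dense value group. In both cases, for every $N$ and every $\varepsilon>0$,
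\begin{equation}\label{eq:nodes}
\text{there are }\lambda_1,\dots,\lambda_N\in\Ocal_K\text{ with }\val(\lambda_i-\lambda_j)\le\varepsilon\text{ for all }i\ne j.
\end{equation}

Let $\Prob$ be a Radon probability measure on $\A^d$. Draw $(x,x')$ from the Radon product $\Prob\times\Prob$, and let $(X,X')$ have type $x\otimes x'\in\A^{2d}$. We call $X$ and $X'$ \emph{independent copies}. For a polynomial $f$, the number $\val f(X,X')$ is a lower semicontinuous function of $(x,x')$ by \eqref{eq:tensor}, so it is a random variable. When $x,x'\in K^d$, the point $x\otimes x'$ is simply the pair $(x,x')$. We can therefore transcribe \cite[Definition 4.1]{Ev}.

\begin{definition}
The measure $\Prob$ is \emph{Gaussian} if the finite dimensional distributions of the family $(\val f(X,X'))_f$ do not change when $(X,X')$ is replaced by $(aX+bX',cX+eX')$, for any $\left(\begin{smallmatrix}a&b\\c&e\end{smallmatrix}\right)\in\GL_2(\Ocal_K)$.
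\end{definition}

\begin{theorem}\label{thm:gauss}
Every Gaussian measure is a point mass. For each seminorm $\nu$ on the space of linear forms in $C[T]$, exactly one point $\gamma_\nu\in\A^d$ extends $\nu$ and carries a Gaussian point mass. If $\nu(\ell)=\min_{z\in\Lambda}\val\ell(z)$ for a lattice $\Lambda\subset K^d$, then $\gamma_\nu=\gamma_\Lambda$.
\end{theorem}

\begin{proof}
\emph{Existence.} Put
\[
\val f(\gamma_\nu)=\sup\Big\{\min_k\Big(\val c_k+\sum_i\nu(\ell_{ki})\Big):\ f=\sum_kc_k\prod_i\ell_{ki}\Big\},
\]
where the $c_k$ are constants and the $\ell_{ki}$ are linear forms. For diagonal $\nu$ this is a monomial valuation in a diagonalizing basis, hence a point of $\A^d$. For the seminorm of a lattice it is $\gamma_\Lambda$. Changing $\nu$ by at most $\varepsilon$ changes $\val f(\gamma_\nu)$ by at most $\varepsilon\deg f$. So in general $\gamma_\nu$ is a pointwise limit of points, and it is a point extending $\nu$. Expanding products shows that $\gamma_\nu\otimes\gamma_\nu=\gamma_{\nu\oplus\nu}$, where $(\nu\oplus\nu)(\ell,\ell')=\min(\nu(\ell),\nu(\ell'))$. Since $\nu\oplus\nu$ is invariant under $\GL_2(\Ocal_K)$, the point mass at $\gamma_\nu$ is Gaussian.

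\emph{Gaussian measures are point masses.} Let $\Prob$ be Gaussian and let $f\in C[T]$ have degree $n$. Write
\[
f(T+\lambda T')=\sum_{j=0}^nf_j(T,T')\lambda^j,\qquad m=\min_j\val f_j(X,X'),\qquad W_\lambda=\val f(X+\lambda X').
\]
For $\lambda\in\Ocal_K$ we have $W_\lambda\ge m$, and $W_\lambda$ has the same law as $W_0$. Take $\lambda_1,\dots,\lambda_N$ as in \eqref{eq:nodes}. By Lagrange interpolation, at most $n$ of them satisfy $W_{\lambda_i}>m+n\varepsilon$. Averaging over $i$ gives, for real $r$,
\[
(1-n/N)\,\Pr(m\le r)\le\Pr(W_0\le r+n\varepsilon).
\]
Let $N\to\infty$ and $\varepsilon\to0$. We get $\Pr(m\le r)\le\Pr(W_\lambda\le r)$, and therefore
\begin{equation}\label{eq:as}
W_\lambda=m\quad\text{almost surely, for each }\lambda\in\Ocal_K.
\end{equation}
In particular $\val f(X)=\val f(X+X')$ almost surely, and by symmetry this also equals $\val f(X')$. The variables $\val f(X)$ and $\val f(X')$ are independent, so they are almost surely constant. Hence each continuous function $\val f$ is constant on the support of $\Prob$, and the support is a single point $x$.

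\emph{Uniqueness.} Extend $x$ to a point $x_M$ over $M$ by the tensor product \eqref{eq:tensor}. By Section \ref{ss:seminorms}, the point $x_M\otimes x_M=(x\otimes x)_M$ is again invariant under $\GL_2(\Ocal_K)$, and the restriction of $x_M$ to linear forms depends only on that of $x$. As $x$ is a restriction of $x_M$, it suffices to show that $x_M$ is determined by its values on linear forms.

Let $(X,X')$ have type $x_M\otimes x_M$. Choose linear coordinates over $M$ in which $\val\sum c_iX_i=\min_{i\le r}\val c_i$. Then $X_i=0$ for $i>r$, and we discard these coordinates. Let $k$ be the residue field of $M$, and let $Y\subset k^r$ be the variety whose ideal consists of the polynomials vanishing at the residue of $X$.

Monomials $b_i$ that form a basis of $k[Y]$ are orthonormal at $X$. So the products $b_i(T)b_j(T')$, which form a basis of $k[Y\times Y]$, are orthonormal at $(X,X')$. It follows that if $g\in\Ocal_M[T,T']$ and $\val g(X,X')>0$, then the reduction of $g$ vanishes on $Y\times Y$. Now let $f\in\Ocal_M[T]$ reduce to an element of the ideal of $Y$. The proof of \eqref{eq:as} applies over $M$ and gives $\val f_j(X,X')\ge\val f(X)>0$ for all $j$. Thus $y+\lambda y'\in Y$ for all $y,y'\in Y$ and $\lambda\in k$, and $Y$ is a linear subspace. By the choice of coordinates no non-zero linear form vanishes on $Y$. Hence $Y=k^r$ and $(X_1,\dots,X_r)$ is standard over $M$, which determines $x_M$.
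\end{proof}

The point $\gamma_\Lambda$ does not lie in $K^d$, so there is no conflict with \cite[Proposition 5.2]{EM}.

\section{The entropy of a point and polydiscs}\label{sec:entropy}

In this section $K$ is arbitrary. We begin with the elementary properties of \eqref{eq:h}. With our sign convention, the last one is the maximum entropy property of Gaussians.

\begin{proposition}\label{prop:basic}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item The function $h$ is lower semicontinuous. If a non-zero polynomial vanishes at $x$, then $h(x)=\infty$.
\item If $P\in C[T]^d$ and $\Jac P(x)\ne0$, then $h(P(x))\le h(x)+\val\Jac P(x)$. Equality holds when $P$ is a polynomial automorphism.
\item For $x\in\Lambda^\an$ we have $h(x)\ge h(\Lambda)$, with equality if and only if $x=\gamma_\Lambda$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Each term in \eqref{eq:h} is continuous on the open set where it is defined, which gives semicontinuity. Let $g\ne0$ vanish at $x$ and have minimal degree. It is not a proper power and $C$ is perfect, so some $\partial_ig$ is a non-zero polynomial. By minimality $\partial_ig(x)\ne0$. The tuple obtained from $(T_1,\dots,T_d)$ by replacing $T_i$ with $g$ contributes $\infty$ to \eqref{eq:h}.

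(ii) Compare the term of $f$ at $P(x)$ with the term of $f\circ P$ at $x$, using the chain rule. For an automorphism, apply the inequality to $P^{-1}$ as well.

(iii) By (ii) we may assume $\Lambda=\Ocal_K^d$. The tuple $f=T$ gives $h\ge0$ on $\B^d$. If $G$ is standard then $\val\partial_jf_i(G)\ge\val f_i(G)$, so $h(G)\le0$. If $X\in\Ocal_L^d$ is not standard, the argument of (i) over the residue field gives $g\in\Ocal_C[T]$ and $i$ with $\val g(X)>0=\val\partial_ig(X)$. Replacing $T_i$ with $g$ shows $h(X)>0$.
\end{proof}

Together with Theorem \ref{thm:gauss}, this proves Theorem \ref{thm:main}(1).

Formula \eqref{eq:h} will bound volumes from above. The difficulty is to show that, conversely, there is enough room around every point of finite entropy. It is convenient to work with function fields. Let $L$ be a finitely generated valued extension of $C$ of transcendence degree $d$. For $u\in L^d$ write $\dd u=\dd u_1\wedge\dots\wedge\dd u_d$. For a non-zero element $\omega$ of the line $\bigwedge^d\Omega_{L/C}$ put
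\[
w(\omega)\coloneqq\sup_{u\in L^d,\ \dd u\ne0}\big(\val(u_1\cdots u_d)+\val(\omega/\dd u)\big).
\]
If $L=C(X_1,\dots,X_d)$ then $w(\dd X)=h(X)$. Indeed, $\dd u/(u_1\cdots u_d)$ is a signed sum of forms of the same shape built from the numerators and denominators of the $u_i$, so polynomial tuples suffice.

Let $L\langle s\rangle$ be the ring of power series in $s=(s_1,\dots,s_d)$ whose coefficients lie in $L$ and tend to $0$, with the Gauss norm. Call such a series \emph{dominated} if its constant term is non-zero and has smaller valuation than every other coefficient. A dominated series has constant valuation on the closed unit polydisc over any valued extension. The next lemma is a version of Dwork's generic disc (see \cite{Ke}) for an arbitrary valuation of finite entropy.

\begin{lemma}\label{lem:taylor}
Suppose $w(\omega)<\infty$, and let $c\in C^\times$ have valuation $\varepsilon>0$. Then there are $u\in\Ocal_L^d$ with $\dd u\ne0$ and a $C$-algebra homomorphism $\tau\colon L\to L\langle s\rangle$ such that
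\begin{enumerate}[label=\textup{(\roman*)}]
\item $\val(\omega/\dd u)\le w(\omega)$, and $\tau(u_i)=u_i+c^3s_i$ for all $i$;
\item for every $a\in L^\times$, the series $\tau(a)$ is dominated and has constant term $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w_0$ be the supremum of $\val(\omega/\dd u)$ over $u\in\Ocal_L^d$ with $\dd u\ne0$. Then $w_0\le w(\omega)<\infty$, so we can choose such a $u$ with $\val(\omega/\dd u)\ge w_0-\varepsilon$. Take $a\in\Ocal_L$ and write $\dd a=\sum a_i\,\dd u_i$ in $\Omega_{L/C}$. Replacing $u_i$ with $a$ multiplies $\dd u$ by $a_i$, so $\val a_i\ge-\varepsilon$. By Theorem \ref{thm:GR} we conclude that
\begin{equation}\label{eq:almost}
c\,\Omega_{\Ocal_L/\Ocal_C}\subset\Ocal_L\,\dd u_1+\dots+\Ocal_L\,\dd u_d
\end{equation}
holds inside $\Omega_{\Ocal_L/\Ocal_C}$.

Since the $\dd u_i$ form a basis of $\Omega_{L/C}$, the extension $L/C(u)$ is finite and separable. Hence $u_i\mapsto u_i+s_i$ extends uniquely to a $C$-algebra homomorphism
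\[
L\to L[[s]],\qquad a\mapsto\sum_\alpha D_\alpha(a)s^\alpha,\qquad D_0=\mathrm{id}.
\]
We claim that
\begin{equation}\label{eq:hasse}
c^{2|\alpha|-1}D_\alpha(\Ocal_L)\subset\Ocal_L\qquad\text{for }|\alpha|\ge1.
\end{equation}
We use induction on $|\alpha|$. For $a,b\in\Ocal_L$,
\[
D_\alpha(ab)=aD_\alpha(b)+bD_\alpha(a)+\sum_{0<\beta<\alpha}D_\beta(a)D_{\alpha-\beta}(b).
\]
The last sum is empty if $|\alpha|=1$, and by induction it always lies in $c^{2-2|\alpha|}\Ocal_L$. So $c^{2|\alpha|-2}D_\alpha$ induces an $\Ocal_C$-derivation $\Ocal_L\to L/\Ocal_L$, that is, an $\Ocal_L$-linear map $\Omega_{\Ocal_L/\Ocal_C}\to L/\Ocal_L$. This map kills each $\dd u_i$, because $D_\alpha(u_i)\in\{0,1\}$. By \eqref{eq:almost} it is annihilated by $c$, which proves \eqref{eq:hasse}.

Define $\tau(a)=\sum_\alpha c^{3|\alpha|}D_\alpha(a)s^\alpha$. After multiplying $a\ne0$ by a constant in $C$ we may assume $0\le\val a<\varepsilon$. Then by \eqref{eq:hasse} the coefficient of $s^\alpha$ has valuation at least $(|\alpha|+1)\varepsilon$ for $\alpha\ne0$. So $\tau(a)$ lies in $L\langle s\rangle$ and is dominated.
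\end{proof}

We now bring this polydisc down from $L$ to $C$. The polynomial $\Phi$ below is needed only for Theorem \ref{thm:variety}.

\begin{proposition}\label{prop:descend}
Let $L=C(Z_1,\dots,Z_r)$ be a valued extension of transcendence degree $d$. Assume that $\omega=\dd Z_1\wedge\dots\wedge\dd Z_d$ is non-zero and that $w(\omega)<\rho<\infty$. Let $S\subset\A^r$ be a semialgebraic set that contains the type of $Z$ and whose description involves no non-zero polynomial vanishing at $Z$. Let $\Phi$ be a polynomial with $\Phi(Z)=0$, let $B\in\R$, and let $C_0\subset C$ be a dense subfield. Then there is $P\in C_0[s]^r$ such that, for all $s\in\B^d$,
\[
P(s)\in S,\qquad\val\Phi(P(s))>B,\qquad\val\Jac(P_1,\dots,P_d)(s)<\rho.
\]
\end{proposition}

\begin{proof}
By decreasing $\rho$ and increasing $B$ we may assume that both lie in the value group of $C$. It suffices to find $P\in C_0[s]^r$ with the following properties.
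\begin{enumerate}[label=(\alph*)]
\item $P(0)$ has its type in $S$, and $g(P)$ is dominated for each non-zero polynomial $g$ in the description of $S$.
\item All coefficients of $\Phi(P)$ have valuation greater than $B$.
\item $\Jac(P_1,\dots,P_d)$ is dominated, and its constant term has valuation less than $\rho$.
\end{enumerate}
Apply Lemma \ref{lem:taylor} with $w(\omega)+3d\varepsilon<\rho$. The tuple $\tau(Z)\in L\langle s\rangle^r$ satisfies (a) and (b), since $g(\tau(Z))=\tau(g(Z))$ for every polynomial $g$. The derivations $\partial_{s_i}\circ\tau$ and $c^3\tau\circ\partial_{u_i}$ agree on $u$, so they are equal. Therefore
\[
\Jac(\tau(Z_1),\dots,\tau(Z_d))=c^{3d}\,\tau(\omega/\dd u),
\]
and (c) holds too.

Conditions (a)--(c) are open for the Gauss norm. For the condition on $P(0)$, note that each $g(P(0))$ is non-zero, so its valuation is locally constant. Hence a sufficiently long truncation of $\tau(Z)$ satisfies (a)--(c). Among polynomial tuples of that degree, the conditions are semialgebraic over $C$ in the coefficients. Theorem \ref{thm:robinson} gives a solution over $C$, and openness gives one over $C_0$.
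\end{proof}

\begin{theorem}\label{thm:duality}
For every semialgebraic set $S\subset\A^d$ and every dense subfield $C_0\subset C$,
\[
\inf_{x\in S}h(x)=\inf\big\{\rho\in\R:\ \text{some }P\in C_0[s]^d\text{ has }P(\B^d)\subset S\text{ and }\val\Jac P<\rho\text{ on }\B^d\big\}.
\]
\end{theorem}

\begin{proof}
Given $P$ and $\rho$ as on the right, let $G$ be standard. The type of $P(G)$ lies in $S$, and $h(P(G))<\rho$ by Proposition \ref{prop:basic}. Conversely, let $X$ have its type in $S$ and $h(X)<\rho$. No non-zero polynomial vanishes at $X$, by Proposition \ref{prop:basic}(i). So Proposition \ref{prop:descend} applies with $Z=X$ and $\Phi=0$.
\end{proof}

\section{Large deviations}\label{sec:ldp}

In this section $K$ is a local field of any characteristic, with normalized valuation and residue field of size $q$. We fix finite extensions $K\subset K_1\subset K_2\subset\cdots$ whose union $K_\infty$ is dense in $C$. The degrees $N_n=[K_n:K]$ tend to infinity. Let $\mu_n$ be the Haar measure on $K_n^d$ with $\mu_n(\Ocal_{K_n}^d)=1$, viewed as a measure on $\A^d$, and put $\ell_n(S)=-N_n^{-1}\log_q\mu_n(S)$.

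Multiplication by $a\in K_n^\times$ scales the Haar measure of $K_n$ by $q^{-N_n\val a}$. Let $f\in K_n[T]^d$, and let $E\subset K_n^d$ be a Borel set on which $\Jac f$ does not vanish. By B\'ezout's theorem $f$ is at most $D$-to-one on $E$, where $D=\prod_i\deg f_i$. The change of variables formula gives
\begin{equation}\label{eq:cov}
\mu_n(f(E))\le\int_Eq^{-N_n\val\Jac f}\,\dd\mu_n\le D\,\mu_n(f(E)).
\end{equation}

\begin{theorem}\label{thm:ldp}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $S\subset\A^d$ is compact, then $\liminf\ell_n(S)\ge\inf_Sh$.
\item If $S$ is the intersection of an open set and a semialgebraic set, then $\limsup\ell_n(S)\le\inf_Sh$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $r<\inf_Sh$ and $x\in S$. By \eqref{eq:h} there are $f\in C[T]^d$ and real numbers $r_0,\dots,r_d$ with $r_1+\dots+r_d-r_0=r$ such that $x$ lies in the open set
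\[
U=\{\val f_1>r_1,\ \dots,\ \val f_d>r_d,\ \val\Jac f<r_0\}.
\]
This remains true after a small change of coefficients, so we may take $f\in K_\infty[T]^d$. For large $n$, inequality \eqref{eq:cov} gives
\[
q^{-N_nr_0}\mu_n(U)\le D\,q^{-N_n(r_1+\dots+r_d)},
\]
that is, $\mu_n(U)\le Dq^{-N_nr}$. Finitely many such sets cover $S$, so $\liminf\ell_n(S)\ge r$.

(ii) Let $x\in S$ and $h(x)<\rho$. The point $x$ lies in a semialgebraic subset of $S$. Theorem \ref{thm:duality} provides $P\in K_\infty[s]^d$ with $P(\B^d)\subset S$ and $\val\Jac P<\rho$ on $\B^d$. For large $n$ we apply \eqref{eq:cov} to $P$ and $E=\Ocal_{K_n}^d$. We obtain $\mu_n(S)\ge D^{-1}q^{-N_n\rho}$, with $D$ independent of $n$.
\end{proof}

This proves Theorem \ref{thm:main}(2). Now fix a lattice $\Lambda=A\Ocal_K^d$. Let $\Prob_n$ be Evans' Gaussian measure on $\Lambda_n=A\Ocal_{K_n}^d$, which is the restriction of $q^{N_nh(\Lambda)}\mu_n$ to $\Lambda^\an$.

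\begin{corollary}\label{cor:tail}
The measures $\Prob_n$ satisfy a large deviation principle on $\Lambda^\an$ with speed $N_n\log q$ and rate function $h-h(\Lambda)$. They converge weakly to the point mass at $\gamma_\Lambda$. For all $g_1,\dots,g_k\in C[T]$ and $v\in\Q^k$,
\begin{multline*}
\lim_{n\to\infty}-\frac1{N_n}\log_q\Prob_n(\val g_i\ge v_i\text{ for all }i)\\
=\inf\{h(x)-h(\Lambda):\ x\in\Lambda^\an,\ \val g_i(x)\ge v_i\text{ for all }i\}.
\end{multline*}
\end{corollary}

\begin{proof}
The set $\Lambda^\an$ and the set in the last formula are compact and semialgebraic. So the first and third statements follow from Theorem \ref{thm:ldp}. By Proposition \ref{prop:basic}, the rate function is bounded away from $0$ outside any neighborhood of $\gamma_\Lambda$. This gives the second.
\end{proof}

We denote the limit by $\varphi_g(v)$. When the $g_i$ are the coordinates and $v\in\Z^d$, it is the tropical polynomial \eqref{eq:tail}.

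\begin{example}
For $d=1$, the partial fraction expansion of $f'/f$ shows that $h(x)=\sup_{a\in C}\val(T-a)(x)$. Take $K=\Q_p$, $\Lambda=\Z_p$ and $g=T^p-1$. Since $\val(\zeta-1)=1/(p-1)$ for a primitive $p$-th root of unity $\zeta$, we find $\varphi_g(v)=\max(0,\ v/p,\ v-1)$.
\end{example}

The next statement extends the interpretation of $h(\Lambda)$ as a differential entropy \cite[Proposition 3.1]{EM} to all points.

\begin{corollary}\label{cor:shannon}
For $x\in\Lambda^\an$ we have
\[
h(x)=\inf\ \liminf_{n\to\infty}\frac1{N_n}\int\psi_n\log_q\psi_n\,\dd\mu_n,
\]
where the infimum is over all sequences of probability densities $\psi_n$ on $\Lambda_n$ such that $\psi_n\mu_n$ converges weakly to the point mass at $x$.
\end{corollary}

\begin{proof}
Let $U$ be a compact neighborhood of $x$ in $\Lambda^\an$. Its mass $t_n$ under $\psi_n\mu_n$ tends to $1$. Jensen's inequality on $U$ and on its complement gives
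\[
\frac1{N_n}\int\psi_n\log_q\psi_n\,\dd\mu_n\ge t_n\ell_n(U)+(1-t_n)h(\Lambda)-\frac{\log_q2}{N_n}.
\]
So the lower limit is at least $\inf_Uh$, which tends to $h(x)$ as $U$ shrinks.

Conversely, suppose $h(x)<\infty$. As $C$ has a countable dense subfield, $x$ has a decreasing basis of open neighborhoods $U_j$ in $\Lambda^\an$. By Theorem \ref{thm:ldp}(ii), $\ell_n(U_j)\le h(x)+1/j$ once $n$ is large in terms of $j$. Take for $\psi_n$ the uniform density on $U_{j(n)}\cap K_n^d$, where $j(n)\to\infty$ slowly enough.
\end{proof}

We turn to varieties. Let $V$ be a smooth geometrically connected variety over $K$ of dimension $d\ge1$, and let $V^\an$ be its Berkovich space over $C$. Let $\theta$ be a non-zero global section of $(\bigwedge^d\Omega_V)^{\otimes m}$, where $m\ge1$. It defines a measure $|\theta|_n$ on $V(K_n)\subset V^\an$. In \'etale coordinates $f$, the density of this measure with respect to Haar measure is $q^{-N_n\val(\theta/\dd f^{\otimes m})/m}$. Put
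\[
h_\theta(x)\coloneqq\sup_f\Big(\val(f_1\cdots f_d)(x)+\frac1m\val\frac{\theta}{\dd f^{\otimes m}}(x)\Big),
\]
where $f$ runs over the systems of \'etale coordinates on Zariski neighborhoods of $x$ in $V_C$. Like $h$, this function is lower semicontinuous with values in $(-\infty,+\infty]$.

\begin{theorem}\label{thm:variety}
Put $\ell_n^\theta(S)=-N_n^{-1}\log_q|\theta|_n(S)$. Then $\liminf\ell_n^\theta(S)\ge\inf_Sh_\theta$ for compact $S\subset V^\an$, and $\limsup\ell_n^\theta(S)\le\inf_Sh_\theta$ for open $S$.

If $V$ is proper, then $\ell_n^\theta(V^\an)$ converges to the real number $\min h_\theta$. In this case the proportion of the mass of $|\theta|_n$ that lies outside a given neighborhood of the minimum locus of $h_\theta$ tends to $0$ exponentially in $N_n$.
\end{theorem}

\begin{proof}
Let $r<h_\theta(x)$. As in the proof of Theorem \ref{thm:ldp}(i), there are \'etale coordinates $f$ defined over $K_\infty$ and an open neighborhood $U$ of $x$ on which
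\[
\val f_i>r_i,\qquad\tfrac1m\val(\theta/\dd f^{\otimes m})>r_0,\qquad\text{where }r_0+\dots+r_d=r.
\]
The fibers of the \'etale map $f$ have at most $\deg f$ points. Hence $|\theta|_n(U)\le(\deg f)\,q^{-N_nr}$ for large $n$, and the bound for compact sets follows.

Now let $U$ be open, and let $x\in U$ satisfy $h_\theta(x)<\infty$. Then $x$ lies over the generic point of $V_C$. Otherwise its image under a system of \'etale coordinates would be a zero of a non-zero polynomial, and composing with the tuple from Proposition \ref{prop:basic}(i) would give $h_\theta(x)=\infty$. So $x$ is a valuation on $L=C(V)$.

The function field $K(V)$ is separably generated. We can therefore identify a dense open subset of $V$, over $K$, with a set $V_0=\{\Phi=0,\ b\ne0\}$ in affine space with coordinates $Z_1,\dots,Z_{d+1}$. We can arrange that no $Z_i$ is zero in $L$, that $\partial_{d+1}\Phi$ does not vanish on $V_0$, and that
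\[
\theta=(a/b)\,\omega^{\otimes m},\qquad\omega=\dd Z_1\wedge\dots\wedge\dd Z_d,
\]
for a polynomial $a$. With $\sigma=\frac1m\val(a/b)(x)$ we have $h_\theta(x)=w(\omega)+\sigma$.

Fix $\varepsilon>0$. Choose a semialgebraic set $S\subset\A^{d+1}$ containing $x$, defined by confining finitely many valuations $\val g_j$ to bounded open intervals, such that $S\cap\{\Phi=0\}\subset U$ and $\frac1m\val(a/b)<\sigma+\varepsilon$ on $S$. This is possible because a polynomial that vanishes at $x$ vanishes on all of $V_0$. We include $a$, $b$, $\partial_{d+1}\Phi$ and the $Z_i$ among the $g_j$.

On $S$ the coordinates are bounded and the $g_j$ are bounded away from zero. So Hensel's lemma gives a constant $B$, independent of $n$, with the following property. Every $z\in S\cap K_n^{d+1}$ with $\val\Phi(z)>B$ can be moved to a point of $S\cap V_0(K_n)$ by changing only its last coordinate.

Apply Proposition \ref{prop:descend} with these $S,\Phi,B$, with $\rho=w(\omega)+\varepsilon$ and with $C_0=K_\infty$. For large $n$, the projection of $S\cap V_0(K_n)$ to $K_n^d$ contains the image of $\Ocal_{K_n}^d$ under $(P_1,\dots,P_d)$. By \eqref{eq:cov},
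\[
|\theta|_n(U)\ge q^{-N_n(\sigma+\varepsilon)}D^{-1}q^{-N_n\rho}=D^{-1}q^{-N_n(h_\theta(x)+2\varepsilon)}.
\]
This proves the bound for open sets.

If $V$ is proper then $V^\an$ is compact, so $h_\theta$ attains its minimum and $\ell_n^\theta(V^\an)\to\min h_\theta$. The field $K_\infty$ is separably closed by Krasner's lemma. Hence some $V(K_j)$ has a point where $\theta\ne0$. A small analytic polydisc around this point shows that $\ell_n^\theta(V^\an)$ is bounded above for $n\ge j$, so the minimum is finite. Finally, the complement of an open neighborhood of the minimum locus is compact, and the infimum of $h_\theta$ on it exceeds $\min h_\theta$.
\end{proof}

The minimum locus of $h_\theta$ is Temkin's version \cite{Te} of the Kontsevich--Soibelman skeleton of $\theta$. Our argument does not describe its structure, and it leaves the following question open.

\begin{Problem}
Is the function $\varphi_g$ always piecewise affine with finitely many pieces and rational coefficients? Is the infimum in Corollary \ref{cor:tail}, when finite, attained at a divisorial point?
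\end{Problem}

\section{Supermodularity and the residue characteristic}\label{sec:super}

Let $K$ again be arbitrary. Realize a point of finite entropy as the type of a vector $X\in M^d$, and consider
\[
\Tcal(X)\coloneqq\{\xi\in M^d:\ \val(\xi\cdot\nabla f(X))\ge\val f(X)\text{ for all }f\in C[T]\}.
\]
Call a derivation $\partial$ \emph{contracting} if $\val\partial a\ge\val a$ for all $a$. Then $\Tcal(X)$ is the set of vectors $\partial X$, where $\partial\colon C(X)\to M$ is a contracting $C$-derivation.

\begin{lemma}\label{lem:tangent}
The module $\Tcal(X)$ is a lattice in $M^d$, and $h(\Tcal(X))=h(X)$. For all $I\subset[d]$ we have $h(X_I)\le h_I(\Tcal(X))$.
\end{lemma}

\begin{proof}
Let $c\in M^\times$ have valuation $\varepsilon>0$. Choose $f$ whose term in \eqref{eq:h} is at least $h(X)-\varepsilon$, and let $J$ be the matrix with rows $\nabla f_i(X)/f_i(X)$. That term equals $-\val\det J$. By Cramer's rule, each vector $\nabla g(X)/g(X)$ is a combination of the rows of $J$ with coefficients of valuation at least $-\varepsilon$. Hence
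\[
cJ^{-1}\Ocal_M^d\subset\Tcal(X)\subset J^{-1}\Ocal_M^d.
\]
So $\xi\mapsto\inf_{g\ne0}\val(\xi\cdot\nabla g(X)/g(X))$ is a norm with unit ball $\Tcal(X)$. This norm is diagonal, so $\Tcal(X)$ is a lattice. Its entropy lies between $h(X)-\varepsilon$ and $h(X)+d\varepsilon$ for every $\varepsilon$.

Completing a tuple in the variables $T_I$ by the remaining coordinates gives $h(X)\ge h(X_I)+\sum_{j\notin I}\val X_j$. Thus $h(X_I)<\infty$. The last claim now follows from the inclusion $\Tcal(X)_I\subset\Tcal(X_I)$.
\end{proof}

\begin{theorem}\label{thm:super}
Suppose that the residue characteristic is $0$ and that $h(X)<\infty$. Then $h(X_I)=h_I(\Tcal(X))$ for all $I\subset[d]$. Consequently $(h(X_I))_I$ is a limit of vectors $H(\Lambda)$ of lattices $\Lambda\subset C^d$, and it is supermodular.
\end{theorem}

\begin{proof}
We must show that $\Tcal(X)_I=\Tcal(X_I)$. It suffices to extend a contracting derivation $\partial\colon E\to M$, defined on a subfield $E\subset M$, to a contracting derivation on $E(z)$, for any $z\in M$. We recall the argument, which is standard for valued differential fields.

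By continuity we may assume that $E$ is complete. The derivation extends uniquely to the algebraic closure $E'$ of $E$ in $M$. In residue characteristic $0$, a finite Galois extension of $E$ consists of an unramified extension followed by totally ramified radical extensions \cite[Chapter 5]{EP}. Each step $E_1(a)/E_1$ has an orthogonal basis $1,a,\dots,a^{n-1}$. Moreover, either $a^n\in E_1$, or $a$ is a unit and a root of some $Q\in\Ocal_{E_1}[T]$ with $Q'(a)$ a unit. In both cases, differentiating the equation gives $\val\partial a\ge\val a$. By orthogonality $\partial$ is contracting on $E_1(a)$, and hence on $E'$.

If $z\notin E'$, consider the balls $\{\eta\in M:\val(\eta-\partial a)\ge\val(z-a)\}$ for $a\in E'$. Any two of them meet, because
\[
\val(\partial a-\partial b)\ge\val(a-b)\ge\min(\val(z-a),\val(z-b)).
\]
By spherical completeness they have a common point $\eta$, and we set $\partial z=\eta$. Every non-zero element of $E'(z)$ is an element of $E'$ times a product of factors $(z-a)^{\pm1}$. Taking logarithmic derivatives shows that $\partial$ is contracting on $E'(z)$.

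This proves the first statement. The number $h_I(A\Ocal_M^d)$ is the least valuation of a maximal minor of the rows of $A$ indexed by $I$. So confining these numbers to small intervals with endpoints in $\val C^\times$ is a semialgebraic condition on $A$, and Theorem \ref{thm:robinson} gives the approximation by lattices over $C$. Supermodularity follows from \cite[Section 5]{EM}.
\end{proof}

The following example completes the proof of Theorem \ref{thm:main}.

\begin{example}\label{ex:wild}
Let the residue characteristic be $p>0$. Choose $a\in C^\times$ with $\val a=\varepsilon$ and $0<p\varepsilon\le\val p$. With $G=(G_1,G_2,G_3)$ standard, put
\[
X_1=G_1,\qquad X_2=G_1^p+a^pG_2,\qquad X_3=G_1+aG_3.
\]
Proposition \ref{prop:basic} gives $h(X_1,X_2)=p\varepsilon$ and $h(X)=(p+1)\varepsilon$. The residue of $X_2$ is transcendental, so $h(X_2)=0$. The pair $\big(X_3,(X_2-X_3^p)/a^p\big)$ has the same residues as $(G_1,G_2-G_3^p)$, so it is standard, and $h(X_2,X_3)=p\varepsilon$. Therefore
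\[
h(X_1,X_2)+h(X_2,X_3)=2p\varepsilon>(p+1)\varepsilon=h(X_2)+h(X_1,X_2,X_3).
\]
\end{example}

\section{Conclusion}

Evans' definition needs no modification when local compactness fails, provided that the sample space is enlarged from $K^d$ to Berkovich space. The Gaussian measures are then parametrized by seminorms, as the analogy between buildings and the positive definite cone suggests. They are point masses, and the probabilistic content of the entropy map passes from the measures themselves to their large deviations. Over $\C_p$ the entropy of every point is the exponential rate of the volumes of its small neighborhoods in large finite extensions of $\Q_p$. The failure of supermodularity in Example \ref{ex:wild} is thus a property of $p$-adic volumes, and it has no counterpart in residue characteristic zero.

\end{document}
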